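# A dichotomy for pushdown module checking with visible stack depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which pushdown systems with visible stack depth admit decidable module checking under imperfect information. Fix such a system $\mathcal S$, and take as input a finite-state module to be composed with $\mathcal S$ and a $\mu$-calculus formula. The *width* of $\mathcal S$ is the supremum, over all observation sequences, of the number of pairwise non-bisimilar configurations compatible with the sequence. If the width is finite, then $\mathcal S$ is effectively bisimilar to a system whose stack is a function of the observations, and the problem is in 2EXPTIME. If the width is infinite, then the problem is $\Pi^1_1$-hard, already for one alternation-free formula depending only on $\mathcal S$. Deciding which case holds is EXPTIME-complete. When the actions of $\mathcal S$ identify its transitions, the hard formula can be taken in CTL and the two cases can be told apart in polynomial time. In general CTL does not suffice: we exhibit a system for which the problem is decidable for CTL\* and undecidable for the $\mu$-calculus.

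## 1 Introduction

**Open systems.** Module checking, introduced by Kupferman, Vardi and Wolper [12], asks whether a system meets a branching-time specification in every environment. An environment disables some of the choices offered to it, and so selects a subtree of the computation tree. Under imperfect information [11], it must treat alike any two histories that it cannot tell apart. Read with the negated specification, this is the problem of synthesizing a partially informed controller.

**Hiding the stack.** For pushdown systems with perfect information, module checking against CTL is 2EXPTIME-complete [6]. Aminof, Legay, Murano, Serre and Vardi [4] showed that imperfect information makes it undecidable. They also showed that it stays decidable, for the whole $\mu$-calculus, if only the control state is partly hidden. A visible stack is a strong assumption, since the stack is where a recursive program keeps its local variables. It is more natural to show the calls and returns and to hide the contents of the frames.

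Bozzelli [5] proved that this weaker assumption, *visible stack depth*, does not restore decidability for CTL. She obtained decidability for existential CTL on stable systems in which every configuration belongs to the environment. Later extensions to strategic logics assume perfect information [7] or again a visible stack [13].

These results leave open which systems are responsible for undecidability. The reduction in [5] builds a new system for each instance of Post's correspondence problem. It does not exclude large classes of systems that hide unboundedly much about their stack and still have a decidable problem.

**Our contribution.** We show that no such class exists, once systems are considered up to bisimilarity and may be composed with finite-state modules. We call the recursive part of a system a *plant* and the finite-state part a *context*. Plants always have visible stack depth. For a fixed plant $\mathcal S$, the problem $\mathrm{PMC}(\mathcal S)$ takes a context and a $\mu$-calculus formula as input. Our results are as follows.

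- If $\mathcal S$ has finite width, one can compute a bisimilar plant whose stack is determined by the observations, and $\mathrm{PMC}(\mathcal S)$ is in 2EXPTIME.
- For *every* plant of infinite width, $\mathrm{PMC}(\mathcal S)$ is $\Pi^1_1$-hard. This holds for one formula depending only on $\mathcal S$, and for contexts that hide nothing. The formula is in CTL if $\mathcal S$ is *transparent*, meaning that its actions identify its transitions.
- Finiteness of the width is characterized by a forbidden pattern. Deciding it is EXPTIME-complete, and takes polynomial time for transparent plants.
- There is a plant whose problem is decidable for CTL\* and undecidable for the $\mu$-calculus.

Thus, under visible depth, the plants with a decidable $\mu$-calculus problem are exactly those to which the visible-stack theorem of [4] applies after passing to a bisimilar plant.

The main difficulty lies in the second item, because the plant is given to us. A formula sees only its actions, cannot single out a chosen hidden run, and receives no help from the context in counting the stack depth. From infinite width alone, we extract a mark that can be hidden at any depth and that a fixed formula recognizes when it resurfaces. We then use this mark to compare counters, in a way that the other hidden runs cannot disturb.

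Several ingredients come from earlier work. Comparing different return branches through one hidden stack position is the idea of [5], which builds on Alur, Chaudhuri and Madhusudan [1]. We also use the summaries of Alur and Madhusudan [3], Srba's synchronized bisimulation game [14], and the ambiguity criterion of Weber and Seidl [16]. The form of the result, and the name of our pattern, follow the information-fork criterion of Finkbeiner and Schewe for distributed synthesis [8].

## 2 Preliminaries

### 2.1 Module checking with imperfect information

A *module* is a Kripke structure whose states are divided into system states and environment states. Each state has a *visible part*, which determines who owns it. The *visible history* of a node of the computation tree is the sequence of visible parts on the path leading to it.

A *strategy tree* is a subtree of the computation tree, containing the root, such that:

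- a system node keeps all its children;
- an environment node that has children keeps at least one;
- whether a node is kept depends only on its visible history.

We write $\mathcal M\models_r\varphi$ if all strategy trees of $\mathcal M$ satisfy $\varphi$. We use CTL, CTL\* and the $\mu$-calculus with their usual semantics, with path quantifiers ranging over maximal paths. A *modal* formula is a $\mu$-calculus formula without fixpoints.

For open pushdown systems with visible stack and partly hidden control, deciding $\models_r$ is in 2EXPTIME for the $\mu$-calculus and in 3EXPTIME for CTL\* [4]. These bounds do not depend on whether environments may block, since the formula can exclude blocking.

### 2.2 Pushdown module checking with visible stack depth

Let $O$ be a finite set of *observations*, partitioned into calls, returns and internal observations. Let $\Sigma$ be a finite set of *actions*, with a map $\mathrm{obs}:\Sigma\to O$. The specification has access to actions, and the environment to observations.

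A *plant* $\mathcal S=\langle Q,q_0,\Gamma,\Delta\rangle$ is a pushdown system with transitions labeled by actions. A transition labeled $a$ pushes one symbol if $\mathrm{obs}(a)$ is a call, pops a specified symbol if it is a return, and ignores the stack otherwise. Configurations are pairs $(q,u)\in Q\times\Gamma^*$, with the top of the stack on the right. The initial configuration is $(q_0,\varepsilon)$, and the empty stack cannot be popped. The plant is *transparent* if distinct transitions have distinct actions.

We write $\sim$ for strong bisimilarity with respect to actions. For $w\in O^*$, we write $c\overset{w}{\Rightarrow}c'$ if some run from $c$ to $c'$ has observation sequence $w$. We omit $w$ when it is immaterial. Define
$$K(w)=\{c\mid (q_0,\varepsilon)\overset{w}{\Rightarrow}c\},\qquad \mathrm{width}(\mathcal S)=\sup_{w\in O^*}|K(w)/{\sim}|.$$
The stack of $\mathcal S$ is *determined* if, for each $w$, all configurations in $K(w)$ have the same stack.

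**Remark 1.** Observations determine all changes of height. So if $(s,v)\overset{w}{\Rightarrow}(s',\varepsilon)$, then *every* run with observation $w$, from any configuration, removes the top $|v|$ symbols and leaves the rest of the stack untouched.

A *context* $\mathcal C$ is a finite module whose transitions are labeled by $\Sigma\cup\{\tau\}$. The module $\mathcal S\otimes\mathcal C$ has states $(c,m,o)$, where $c$ is a configuration, $m$ is a state of $\mathcal C$, and $o\in O\cup\{\tau\}$. Initially $c$ and $m$ are initial and $o=\tau$. There are two kinds of moves:

- to $(c,m',\tau)$, if $m\xrightarrow{\tau}m'$;
- to $(c',m',\mathrm{obs}(a))$, if $c\xrightarrow{a}c'$ and $m\xrightarrow{a}m'$.

The propositions and the owner of $(c,m,o)$ are those of $m$. Its visible part consists of the visible part of $m$, the symbol $o$, and the height of $c$. A context is *fully visible* if its states have distinct visible parts. The problem $\mathrm{PMC}(\mathcal S)$ asks, given $\mathcal C$ and a $\mu$-calculus formula $\varphi$, whether $\mathcal S\otimes\mathcal C\models_r\varphi$.

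**Remark 2.** The module $\mathcal S\otimes\mathcal C$ is an open pushdown system with visible stack depth in the sense of [5]. Conversely, every such system can be put in this form. Move the top symbol into the control state. Let the action of a step record its change of height, together with the label and the visible part of the control state before and after it. Let $\mathrm{obs}$ erase the labels, and let the context remember the last action. The resulting plant is transparent if the labeling is injective on pairs of a control state and a top symbol.

Our main theorem is the following. Forks are defined in Section 4.1.

**Theorem 1.** *For every plant $\mathcal S$, the following are equivalent:*

1. *$\mathcal S$ has finite width;*
2. *$\mathcal S$ is bisimilar to a plant with determined stack;*
3. *$\mathrm{PMC}(\mathcal S)$ is decidable;*
4. *$\mathcal S$ has no fork.*

*If $\mathcal S$ is transparent, they are also equivalent to the decidability of $\mathrm{PMC}(\mathcal S)$ for CTL.*

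Theorem 2 below gives $1\Rightarrow2\Rightarrow3$. Theorem 3 gives $3\Rightarrow4\Rightarrow1$ and the statement about CTL.

### 2.3 Bisimilarity at equal heights

For stacks $u,u'$ of equal length, let
$$B(u,u')=\{(s,s')\in Q^2\mid (s,u)\sim(s',u')\}.$$
Let $B\subseteq Q^2$, and let $v,v'$ be nonempty stacks of equal length. In the bisimulation game from $(q,v)$ and $(q',v')$, the two heights agree after each round. Stop the game when the stacks become empty, and declare Defender the winner at that point iff the pair of states is in $B$. Let $B\cdot(v,v')$ be the set of pairs $(q,q')$ from which Defender wins this stopped game.

**Lemma 1.**

1. *$B(uv,u'v')=B(u,u')\cdot(v,v')$. Hence $B(u,u')$ is the state reached by a deterministic finite automaton $\mathcal B$ that reads $u$ and $u'$ in parallel. This automaton is computable in exponential time.*
2. *Suppose $(q,q')\notin B\cdot(v,v')$. Then there is a modal formula $\sigma$, positive in variables $X_{s,s'}$ for $(s,s')\notin B$, with the following property. For all $u,u'$, if each $X_{s,s'}$ is true at $(s,u)$ and false at $(s',u')$, then $\sigma$ is true at $(q,uv)$ and false at $(q',u'v')$.*

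*Proof.* The game from $(q,uv)$ and $(q',u'v')$ coincides with the stopped game until $v$ and $v'$ are removed. This gives the equality. As in [14], computing $B(\varepsilon,\varepsilon)$, or $B\cdot(g,g')$ for symbols $g,g'$, amounts to solving pushdown reachability games of polynomial size on pairs of stacks. This takes exponential time [15].

For part 2, Attacker wins the stopped game. The game is finitely branching, so the tree of a winning strategy is finite. Translate this tree as in [9]. A move $a$ on the left becomes $\langle a\rangle$ applied to the conjunction over Defender's replies. A move $a$ on the right becomes $[a]$ applied to the disjunction over the replies. A stopped position $(s,s')$ becomes $X_{s,s'}$. The property follows by induction on the tree. ∎

## 3 Pushdown module checking for plants of finite width

This section proves the positive half of the dichotomy.

**Theorem 2.** *From a plant of finite width one can compute a bisimilar plant with determined stack. If $\mathcal S$ is bisimilar to a plant with determined stack, then $\mathrm{PMC}(\mathcal S)$ is in 2EXPTIME, and its CTL\* version is in 3EXPTIME.*

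We first encode the sets $K(w)$ by words, using the summaries of [3]. The encoding applies to all plants and is used again in Section 4.

**Preliminary step: encoding of knowledge.** Let $w\in O^*$ have no prefix with more returns than calls. It is *well matched* if it has as many returns as calls. In general it factors uniquely as $w_0b_1\cdots b_n$, where $w_0$ is well matched and each $b_i$ is a call followed by a well-matched word. Put $\kappa(w)=IR_1\cdots R_n$, where
$$I=\{s\mid(q_0,\varepsilon)\overset{w_0}{\Rightarrow}(s,\varepsilon)\},\qquad R_i=\{(s,g,s')\mid(s,\varepsilon)\overset{b_i}{\Rightarrow}(s',g)\}.$$
The sets that arise in this way form a finite alphabet, computable by the usual saturation. Every word $IR_1\cdots R_n$ over it equals $\kappa(w)$ for some $w$, obtained by concatenating witnesses for its letters.

The word $\kappa(wo)$ depends only on $\kappa=\kappa(w)$ and $o$, and we denote it by $\kappa\cdot o$. It is obtained as follows.

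- If $o$ is internal, compose the last letter with the transitions observed as $o$.
- If $o$ is a call, append the set of push transitions observed as $o$.
- If $o$ is a return, delete $R_n$. Compose the preceding letter with the set of pairs $(s,s'')$ such that, for some $(s,g,s')\in R_n$, a transition observed as $o$ pops $g$ and leads from $s'$ to $s''$.

A *thread* of $\kappa$ is a sequence $s_0(g_1,s_1)\cdots(g_n,s_n)$ with $s_0\in I$ and $(s_{i-1},g_i,s_i)\in R_i$. Its *end* is $(s_n,g_1\cdots g_n)$. The ends of the threads of $\kappa(w)$ are exactly the members of $K(w)$.

A thread is *canonical* if it is lexicographically least among the threads of $\kappa$ whose ends are bisimilar to its own. So $\kappa(w)$ has exactly $|K(w)/{\sim}|$ canonical threads. Threads are labelings of the positions of $\kappa$, and by Lemma 1 a finite automaton can check whether two of them have bisimilar ends. Canonicity is therefore effectively definable in monadic second-order logic (MSO) over $\kappa$.

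**Proof of Theorem 2.** Suppose the width is a finite number $k$. We can compute $k$, since the existence of a word with at least $j$ canonical threads is decidable for each $j$. Let $c_1(\kappa),c_2(\kappa),\dots$ be the ends of the canonical threads, in lexicographic order. For $i,j\le k$ and $a\in\Sigma$, let
$$L_{i,a,j}=\{\kappa\mid c_i(\kappa)\text{ has an $a$-successor bisimilar to }c_j(\kappa\cdot\mathrm{obs}(a))\},$$
where both configurations are required to exist. Updating $\kappa$ and taking a successor affect only the last two positions. Hence these languages are MSO-definable, and so effectively regular. Let $H$ be one deterministic automaton whose state determines membership in all of them.

The configurations of the new plant $\mathcal S'$ represent pairs $(\kappa,i)$. Each letter of $\kappa$ is annotated with the state of $H$ before that letter. The control holds $i$ and the last annotated letter, and the stack holds the others. Thus the control determines membership of $\kappa$ in each $L_{i,a,j}$. We let
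$$(\kappa,i)\xrightarrow{a}(\kappa\cdot\mathrm{obs}(a),j)\quad\text{iff}\quad\kappa\in L_{i,a,j},$$
and start in $(\kappa(\varepsilon),1)$. By the update rules, this move is a push, a pop or an internal move, as $\mathrm{obs}(a)$ requires. The stack after observing $w$ depends only on $\kappa(w)$, so it is determined.

Relate $c$ to $(\kappa(w),i)$ whenever $c\sim c_i(\kappa(w))$. Every $a$-successor of $c_i(\kappa(w))$ lies in $K(w\,\mathrm{obs}(a))$, and so is bisimilar to some $c_j(\kappa(w)\cdot\mathrm{obs}(a))$. Conversely, every move of $\mathcal S'$ is matched by the definition of $L_{i,a,j}$. Hence this relation is a bisimulation.

For the second statement, let $\mathcal S'$ be any plant with determined stack that is bisimilar to $\mathcal S$. Each history of $\mathcal S\otimes\mathcal C$ has a counterpart in $\mathcal S'\otimes\mathcal C$ with the same actions, the same context states and bisimilar configurations, and conversely. So a set of visible histories defines a strategy tree of one module iff it defines one of the other, and the two trees are bisimilar. The two modules therefore reactively satisfy the same formulas.

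In $\mathcal S'\otimes\mathcal C$, the visible history determines the stack. Declaring the stack visible thus changes no strategy tree. Since $\mathcal S'$ is fixed, the bounds follow from [4]. ∎

## 4 Pushdown module checking for plants of infinite width

### 4.1 Undecidability results

Given stacks $\alpha$ and $\beta\ne\varepsilon$, call a configuration of height $|\alpha\beta^j|$ *foreign* if it is bisimilar to no configuration with stack $\alpha\beta^j$. By Remark 1, foreignness propagates upwards:

$(*)$ If $|v|$ is a multiple of $|\beta|$, $(s,v)\Rightarrow(s',\varepsilon)$, and $(s',u)$ is foreign, then $(s,uv)$ is foreign.

Indeed, a bisimilar configuration with stack $\alpha\beta^j$ would match the run that removes $v$, and would end with a stack of the same form.

A *fork* consists of states $p,p',r$, stacks $\alpha,\beta,\gamma,\delta$ with $\beta\neq\varepsilon$, and words $x,y,z,t\in O^*$ such that:

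- **(F1)** $(q_0,\varepsilon)\overset{x}{\Rightarrow}(p,\alpha)$;
- **(F2)** $(p,\varepsilon)\overset{y}{\Rightarrow}(p,\beta)$, $\ (p,\varepsilon)\overset{y}{\Rightarrow}(p',\gamma)$ and $(p',\varepsilon)\overset{y}{\Rightarrow}(p',\delta)$;
- **(F3)** $(p',\varepsilon)\overset{z}{\Rightarrow}(r,\varepsilon)$ and $(r,\delta)\overset{t}{\Rightarrow}(r,\varepsilon)$;
- **(F4)** $(r,\alpha\beta^i\gamma)$ is foreign for every $i\ge0$.

By (F2), $|\beta|=|\gamma|=|\delta|$. Intuitively, the plant builds $\alpha\beta^i\gamma\delta^m$ while revealing only $i+m$, and it can later return to the mark $\gamma$.

**Theorem 3.** *Every plant of infinite width has a fork. If $\mathcal S$ has a fork, then there is an alternation-free formula $\varphi$ for which deciding $\mathcal S\otimes\mathcal C\models_r\varphi$, given a fully visible context $\mathcal C$, is $\Pi^1_1$-hard. If $\mathcal S$ is also transparent, $\varphi$ can be taken in CTL.*

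We first find the fork (Lemma 2), then construct a formula that recognizes the mark (Lemma 3), and finally encode counter machines.

**Lemma 2.** *A plant of infinite width has a fork.*

*Proof.* *Step 1: three runs with the same observation.* Take a deterministic automaton recognizing the pairs of a word $\kappa$ and a canonical thread of $\kappa$. Let $\mathcal N$ read $\kappa$, guess the thread and simulate this automaton, storing the last guessed letter in its state. Accepting runs of $\mathcal N$ correspond bijectively to canonical threads. So the number of accepting runs on a word is unbounded.

By [16], any such automaton has two distinct states $n_1,n_2$, each on an accepting run, and a word that labels paths $n_1\to n_1$, $n_1\to n_2$ and $n_2\to n_2$. Add a path from the initial state to $n_1$ and a path from $n_2$ to a final state. Replace the input letters by observation words witnessing them.

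This gives data satisfying (F1) and (F2), and a run $(p',\varepsilon)\overset{y'}{\Rightarrow}(q,\eta)$. Moreover, for every $N$ the configurations
$$(q,\alpha\beta^i\gamma\delta^{N-i}\eta),\qquad 0\le i\le N,\tag{1}$$
are pairwise non-bisimilar, because they are the ends of distinct canonical threads of one word.

*Step 2: normalization.* Choose $e\ge1$ such that $(\beta^e,\beta^e)$ and $(\delta^e,\beta^e)$ induce idempotent maps on the states of $\mathcal B$. Simultaneously replace $y,\beta,\delta$ by their $3e$-th powers and $\gamma$ by $\beta^e\gamma\delta^{2e-1}$. The properties from Step 1 are preserved. Now $B(\alpha\beta^i\gamma\delta^m,\alpha\beta^{i+1+m})$ is independent of $i,m\geq 0$. Hence so is the set
$$Z=\{s\mid(s,\alpha\beta^i\gamma\delta^m)\text{ is foreign}\}.$$

*Step 3: a foreign exit.* Let $n=|Q|$ and $E=\{s\mid(q,\delta^n\eta)\Rightarrow(s,\varepsilon)\}$. We claim that $E\cap Z\ne\emptyset$. Otherwise, for each $N$ and each $i\le N-n$, there is a map $f_i:E\to Q$ with
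$$(s,\alpha\beta^i\gamma\delta^{N-i-n})\sim(f_i(s),\alpha\beta^{N+1-n})\qquad\text{for all }s\in E.$$
For large $N$, two of these maps coincide. The two corresponding configurations in (1) are then bisimilar: Defender copies moves until $\delta^n\eta$ has been removed, and at that point the configurations are bisimilar. This is a contradiction.

*Step 4: a popping loop.* Fix a run $(q,\delta^n\eta)\Rightarrow(s,\varepsilon)$ with $s\in Z$. For $0\le k\le n$, consider the state in which its stack first equals $\delta^k$. Two such indices $k>l$ give the same state $r$. Thus, for some $t'$ and $t$,
$$(q,\delta^{n-k}\eta)\overset{t'}{\Rightarrow}(r,\varepsilon),\qquad(r,\delta^{k-l})\overset{t}{\Rightarrow}(r,\varepsilon),\qquad(r,\delta^l)\Rightarrow(s,\varepsilon).$$
The last run and $(*)$ give $r\in Z$. Put $z=y^{n-k}y't'$, so that $(p',\varepsilon)\overset{z}{\Rightarrow}(r,\varepsilon)$. Finally, replace $y,\beta,\delta$ by their $(k-l)$-th powers and $\gamma$ by $\beta^{k-l-1}\gamma$. Conditions (F1)–(F3) hold, and (F4) follows from $r\in Z$. ∎

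**Preliminary step: recognizing the mark.** Foreignness compares configurations of equal height, and a formula does not know the height. We therefore need a definable substitute. For a formula $\psi$ over the actions, write $\mathrm{Hit}(c,w)$ if $c\overset{w}{\Rightarrow}c'$ for some $c'$ satisfying $\psi$.

**Lemma 3.** *If $\mathcal S$ has a fork, then there are words $\bar x,\bar y,\bar z,\bar t\in O^*$ and an alternation-free formula $\psi$ such that:*

- **(P1)** *some infinite run from the initial configuration has observation $\bar x\bar y^\omega$;*
- **(P2)** *$\mathrm{Hit}(c,\bar y\bar z\bar t^{k+1})$ iff $\mathrm{Hit}(c,\bar z\bar t^k)$, for all $c$ and all $k\ge0$;*
- **(P3)** *for all $0\le D<N$ there is $c\in K(\bar x\bar y^N)$ for which $D$ is the largest $k$ with $\mathrm{Hit}(c,\bar z\bar t^k)$.*

*If $\mathcal S$ is transparent, $\psi$ can be taken modal.*

*Proof.* The words $y^mzt^m$ are well matched. Let $\rho_m$ be the set of pairs $(s,s')$ such that some run from $(s,\varepsilon)$ to $(s',\varepsilon)$ has observation $y^mzt^m$. Let $B_m=B(\alpha\beta^m,\alpha\beta^m)$. In both sequences each term determines the next, so both are ultimately periodic. Choose $h\ge|Q|$, and then $e\ge1$, such that
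$$\rho_h=\rho_{h+e},\qquad B_h=B_{h+e},\qquad(e-1)|\beta|>\ell,\quad\text{where }\ell=|\alpha\beta^h|.$$
Put $u_j=\alpha\beta^{h+ej}$ and $B=B_h$. Then $B(u_j,u_j)=B$ for all $j\geq 0$.

Call a configuration *long* if some run from it lowers the height by more than $\ell$. This depends only on the state and the top $\ell+1$ symbols. Shortest witnessing runs therefore have bounded length, and the property is defined on $\mathcal S$ by a modal formula $\mathit{long}$. No configuration of height at most $\ell$ is long.

*Claim. If $j\ge1$ and $(s,u_j)$ is not long, then $(s,u_j)\sim(s,u_0)$.*

Suppose a run from $(s,\beta^{|Q|})$ empties the stack. Two of its first visits to the stacks $\beta^k$, $0\le k\le|Q|$, are in the same state. By repeating the part between them, $s$ can remove arbitrarily many copies of $\beta$. In particular it can remove $e$ copies, which makes $(s,u_j)$ long. So no such run exists. The behavior of $(s,u_j)$ then depends only on the top $|Q|$ copies of $\beta$, which $u_j$ shares with $u_0$. This proves the claim.

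For $(s,s')\notin B$, choose a modal formula $\theta_{s,s'}$ that is true at $(s,u_0)$ and false at $(s',u_0)$. It exists because $\mathcal S$ is finitely branching [9]. Let $\sigma_{s,s'}$ be given by Lemma 1(2) for this pair, the relation $B$, and $v=v'=\beta^e$. Take the least solution of the equations
$$X_{s,s'}=(\neg\mathit{long}\wedge\theta_{s,s'})\vee(\mathit{long}\wedge\sigma_{s,s'}).$$
It is definable with least fixpoints only. For every $j$,
$$X_{s,s'}\text{ is true at }(s,u_j)\text{ and false at }(s',u_j).\tag{2}$$
We prove this by induction. For $j=0$, neither configuration is long and $\theta_{s,s'}$ applies. For $j\ge1$, consider each of the two configurations separately. If it is long, $\sigma_{s,s'}$ has the required value by the induction hypothesis and Lemma 1(2). Otherwise $\theta_{s,s'}$ has the required value by the claim.

In a transparent plant, (2) needs no fixpoint. If $(s,s')\notin B$, then $s\ne s'$, and some action $a$ is enabled at one of $(s,u_0)$ and $(s',u_0)$. By transparency it is not enabled at the other. All the $u_j$ have the same top symbol, so we can take $X_{s,s'}$ to be $\langle a\rangle\mathit{true}$ or $[a]\mathit{false}$.

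Now let $\bar\gamma=\gamma\delta^{e-1}$. Each $(r,u_j\bar\gamma)$ is foreign by (F3), (F4) and $(*)$. It is also long, since it can remove $\delta^{e-1}$. For each $q\in Q$ we have $(r,q)\notin B\cdot(\bar\gamma,\beta^e)$. Let $\sigma_q$ be the formula given by Lemma 1(2), with the formulas $X_{s,s'}$ substituted for its variables, and put
$$\psi=\mathit{long}\wedge\bigwedge_{q\in Q}\sigma_q.$$
By (2), $\psi$ is true at every $(r,u_j\bar\gamma)$ and false at every $(q,u_{j+1})$. It is also false at all heights up to $\ell$.

Set $\bar x=xy^h$, $\bar y=y^e$, $\bar z=y^hzt^h$ and $\bar t=t^e$. Property (P1) follows from (F1) and (F2). The well-matched words $\bar y\bar z\bar t$ and $\bar z$ induce the same relation $\rho_{h+e}=\rho_h$ on states, which gives (P2).

For (P3), take $c=(p',u_{N-1-D}\bar\gamma\delta^{eD})\in K(\bar x\bar y^N)$. A run with observation $\bar z\bar t^D$ leads from $c$ to $(r,u_{N-1-D}\bar\gamma)$, where $\psi$ holds. Let $k>D$. By Remark 1, any run from $c$ with observation $\bar z\bar t^k$ ends with stack $u_{N-k}$ if $k<N$, and at height at most $\ell$ if $k\ge N$. In both cases $\psi$ fails. ∎

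**Proof of Theorem 3.** It remains to prove hardness. We use the data of Lemma 3 and drop the bars.

We reduce from nondeterministic two-counter machines of the following form. Each location has two outgoing transitions, numbered $0$ and $1$. For each counter, a transition has a guard (*zero*, *positive* or none) and an update in $\{-1,0,1\}$. The update $-1$ requires the guard *positive*. Transitions leaving the initial location have both guards *zero*. It is $\Sigma^1_1$-hard to decide whether some computation visits a designated location infinitely often [2].

*Construction of the context.* To *read* a word $w\in O^*$ means to pass through a chain of system states that accepts exactly the action sequences observed as $w$. Successive phases are joined by $\tau$-moves. The context is fully visible, and its states are system states unless stated otherwise. It has three parts.

- *Spine.* Read $xy^3$ and enter the environment state of the initial location. The environment state of a location has two $\tau$-successors, called *hubs*, one for each outgoing transition. The hub of transition number $b$, with updates $d_1,d_2$, is labeled $\mathit{hub}$, $\mathit{bit}_b$, $\mathit{upd}_{1,d_1}$ and $\mathit{upd}_{2,d_2}$. It is also labeled $\mathit{rec}$ if the location is the designated one. A hub has three $\tau$-moves. One goes on to read $y$ and enter the environment state of the target location. The other two start a probe for each counter.

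- *Probe for counter $j$.* Its first state is labeled $\mathit{probe}_j$. Read $z$ and enter an environment state with two $\tau$-successors, *go* and *stop*, labeled $\mathit{bit}_0$ and $\mathit{bit}_1$ respectively. After *go*, read $t$ and offer the choice again. At the first choice only, omit *go* if the hub's guard on counter $j$ is *zero*, and omit *stop* if it is *positive*. After *stop* there are three $\tau$-moves, indexed by $i\in\{0,1,2\}$. Move $i$ goes on to read $t^i$ and enter a state labeled $\mathit{test}_i$.

- *Test.* From a state labeled $\mathit{test}_i$ onwards, accept every action and label each new state with the last action. There are no $\tau$-moves in this part.

Only $\tau$-moves can be pruned. Let $\hat\psi$ result from $\psi$ by replacing each $\langle a\rangle\chi$ with $\mathsf{EX}(a\wedge\chi)$ and each $[a]\chi$ with $\mathsf{AX}(a\to\chi)$. A node labeled $\mathit{test}_i$ in a strategy tree satisfies $\hat\psi$ iff its configuration satisfies $\psi$.

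*The formula.* Define
$$T_{j,i}=\mathsf{EX}\bigl(\mathit{probe}_j\wedge\mathsf{EF}(\mathit{test}_i\wedge\hat\psi)\bigr),\qquad T'_j=\mathsf{EX}\,\mathsf E\bigl(\neg\mathit{hub}\ \mathsf U\ (\mathit{hub}\wedge T_{j,2})\bigr),$$
$$\Phi=\mathsf{AG}\neg(\mathsf{EX}\,\mathit{bit}_0\wedge\mathsf{EX}\,\mathit{bit}_1)\ \wedge\ \mathsf{EG}\,\mathsf{EX}\,\mathsf{EF}\,\mathit{rec}\ \wedge\ \mathsf{AG}\bigwedge_{j,d}\bigl(\mathit{upd}_{j,d}\to(T_{j,1+d}\leftrightarrow T'_j)\bigr).$$
The formula $\Phi$ depends only on $\mathcal S$. It is alternation-free, and it is in CTL when $\psi$ is modal. We show that some strategy tree satisfies $\Phi$ iff the machine has a recurring computation. The theorem then follows with $\varphi=\neg\Phi$.

*Meaning of the formula.* Consider a strategy tree satisfying the first conjunct, so that each environment node keeps exactly one child. On the spine and in the probes, the sequence of context states determines the visible history. The environment's choices are therefore the same on all hidden runs.

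By (P1) the spine never dies out, so the choices on it define one infinite sequence $e_0,e_1,\dots$ of consecutive machine transitions. The configurations at the hubs for $e_n$ are exactly the members of $K(xy^{n+3})$. Again by (P1), the second conjunct holds iff this sequence visits the designated location infinitely often.

Fix a counter $j$, and let $d_n$ be its update in $e_n$. Let $k_n$ be the number of *go* choices before *stop* in its probe at step $n$. If that probe contains no *stop* node, put $k_n=\infty$, and regard $\mathrm{Hit}(c,zt^\infty)$ as false.

At a hub for $e_n$ with configuration $c$, the formula $T_{j,i}$ says $\mathrm{Hit}(c,zt^{k_n+i})$. The formula $T'_j$ says that $k_{n+1}$ is finite and $\mathrm{Hit}(c,yzt^{k_{n+1}+2})$. By (P2), the third conjunct therefore says that, for each counter, each $n$ and each $c\in K(xy^{n+3})$,
$$\mathrm{Hit}(c,zt^{k_n+d_n+1})\iff\mathrm{Hit}(c,zt^{k_{n+1}+1}).\tag{3}$$

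*From a computation to a tree.* Given a recurring computation, let the environment choose its transitions. In each probe, let it stop after as many *go* choices as the value of the counter before that transition. This respects the guards. The value at step $n$ is at most $n$, so by (P3) the *stop* node exists. Then $k_{n+1}=k_n+d_n$, and the two sides of (3) are identical. Hence $\Phi$ holds.

*From a tree to a computation.* Suppose $\Phi$ holds. By (P3), some run has observation $xy^3z$, so the initial guards force $k_0=0$. Assume inductively that $k_n\le n$. By construction, $k_n$ satisfies the guard of $e_n$. Put
$$D=k_n+d_n+1,\qquad D'=k_{n+1}+1.$$
Then $0\le D<n+3$. Apply (3) to the configuration that (P3) gives for $D$. The left side holds, so $D'$ is finite and $D'\le D$. Now apply (3) to the configuration that (P3) gives for $D'$. The right side holds, so $D\le D'$.

Thus $k_{n+1}=k_n+d_n\le n+1$. This holds for both counters, so $e_0,e_1,\dots$ is a computation. It is recurring by the second conjunct. ∎

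### 4.2 A decidability result for CTL\*

Transparency cannot be dropped from the statements about CTL.

**Theorem 4.** *There is a plant $\mathcal S$ for which $\mathrm{PMC}(\mathcal S)$ is $\Pi^1_1$-hard, while its CTL\* version is decidable.*

*Proof.* All actions are observable. The plant pushes $\#$ and then any number of bits, using the same action for both bits. It then moves to a state $A_0$ by an internal action. The remaining moves are as follows.

- With action $\mathit{pop}$, state $A_0$ pops a bit $g$ and moves to $Y_{01}$, $Y_{10}$ or $Y_{gg}$.
- With the same action, state $A_1$ pops a bit and moves to $Y_{01}$ or $Y_{10}$.
- State $Y_{ij}$ moves to $A_i$ by the internal action $\mathit{left}$, and to $A_j$ by $\mathit{right}$.
- State $A_0$, but not $A_1$, can pop $\#$ with action $\mathit{end}$ and halt.

*The width is infinite.* We show by induction on $n$ that, for $u,u'\in\#\{0,1\}^n$, we have $(A_0,u)\not\sim(A_1,u')$, and that $(A_0,u)\sim(A_0,u')$ implies $u=u'$. The case $n=0$ is clear.

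By the induction hypothesis, $(Y_{ij},u)\sim(Y_{i'j'},u')$ forces $ij=i'j'$. So the move from $(A_0,ug)$ to $Y_{gg}$ cannot be matched by $A_1$, and it can be matched by $(A_0,u'g')$ only if $g=g'$. Matching the move to $Y_{01}$ followed by $\mathit{left}$ forces $u=u'$. This completes the induction, and Theorem 3 gives hardness.

*CTL\* is decidable.* Let the input formula have at most $k\ge1$ nested path quantifiers. Let $\mathcal S_k$ be like $\mathcal S$, except that only $0$ can be pushed above the lowest $k+2$ cells. This plant has finite width. By Theorem 2, it suffices to show that $\mathcal S$ may be replaced by $\mathcal S_k$.

Define relations between configurations of the two plants. Let $c\approx_0c'$ if they enable the same actions. Let $c\approx_{i+1}c'$ if every finite or infinite run from either one is matched by a run from the other, with the same actions and with corresponding configurations related by $\approx_i$.

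Suppose the initial configurations are related by $\approx_k$. Then, in any context, the same sets of visible histories define strategy trees. In two corresponding trees, take nodes with the same history of actions and context states whose configurations are related by $\approx_i$. By induction on $i$, they satisfy the same state formulas with at most $i$ nested path quantifiers. Here matched paths have the same visible history, and maximality is preserved because their last nodes enable the same actions.

It remains to relate the initial configurations. Call two reachable configurations of equal height $n$ *$i$-close* if:

- their stacks agree on the lowest $\min(n,i+2)$ cells; and
- their states are equal (ignoring the push counter of $\mathcal S_k$), or else $n\ge i+2$ and they are both $A$-states or both $Y$-states.

We show that $i$-close configurations are related by $\approx_i$, for $i\le k$. The case $i=0$ is immediate. Take an $(i+1)$-close pair and a run from one side. While pushing, copy the bits in the lowest $k+2$ cells and push any permitted bit above them. After the pushing phase, copy the run as soon as the two configurations are equal.

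As long as they differ, their height is at least $i+3$. From two $Y$-states, one step leads to an $(i+1)$-close pair of $A$-states. From two $A$-states, match $\mathit{pop}$ and the following step through $Y_{01}$ or $Y_{10}$, chosen so that both sides reach the same $A$-state. If there is no following step, either choice will do. The intermediate pair is $i$-close, and the resulting pair is $(i+1)$-close.

All pairs along the two runs are thus $i$-close, which completes the induction. The initial pair is $k$-close. ∎

## 5 Deciding finiteness of the width

We now show that the classification is effective.

**Theorem 5.** *Deciding whether a plant has finite width is EXPTIME-complete. For transparent plants it takes polynomial time.*

*Proof.* By Theorem 1, it suffices to decide whether there is a fork.

*Upper bound.* Given a fork, choose $h$ and $e\geq 1$ with $B(\alpha\beta^h,\alpha\beta^h)=B(\alpha\beta^{h+e},\alpha\beta^{h+e})$. Replace $x,\alpha,y,\beta,\gamma,\delta,t$ by
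$$xy^h,\quad\alpha\beta^h,\quad y^e,\quad\beta^e,\quad\beta^{e-1}\gamma,\quad\delta^e,\quad t^e.$$
The result is a fork with $B(\alpha,\alpha)=B(\alpha\beta,\alpha\beta)$. Under this equality, Lemma 1 reduces (F4) to the case $i=0$.

We search for such a fork one stack cell at a time, in a graph with vertices $(s_1,s_2,s_3,s_4,B,B')$. There is an edge from this vertex to
$$\bigl(s'_1,s'_2,s'_3,s'_4,\ B\cdot(g_1,g_1),\ B'\cdot(g_2,g_1)\bigr)$$
if $(s'_4,g_3)\Rightarrow(s_4,\varepsilon)$ and a single word $w$ satisfies $(s_k,\varepsilon)\overset{w}{\Rightarrow}(s'_k,g_k)$ for $k=1,2,3$. The symbols $g_1,g_2,g_3$ spell $\beta,\gamma,\delta$, and the fourth component follows the run that pops $\delta$, backwards. Both conditions are pushdown reachability questions of polynomial size. For the second, use three copies of the plant synchronized on observations, with stack alphabet $\Gamma^3$.

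A fork exists iff there are $p,p',r$ and $B_0$ such that:

- $B_0=B(\alpha,\alpha)$ for some reachable configuration $(p,\alpha)$;
- $(p',\varepsilon)\Rightarrow(r,\varepsilon)$;
- a nonempty path leads from $(p,p,p',r,B_0,B_0)$ to some $(p,p',p',r,B_0,B')$ where $B'$ contains no pair $(r,s)$.

The first item is checked in the same way, in a graph with vertices $(s,B)$. Both graphs can be built and searched in exponential time.

*Transparent plants.* Here two configurations with the same state and height are non-bisimilar iff a run from one of them pops a cell in which their stacks differ. Indeed, a run can only be matched by the same transitions, and this fails exactly at such a cell. So (F4) implies:

**(F4′)** Some run from $(r,\beta)$ or from $(r,\gamma)$ pops a cell in which $\beta$ and $\gamma$ differ.

Conversely, assume (F1)–(F3) and (F4′), and suppose $(r,\alpha\beta^i\gamma\delta)\sim(s,\alpha\beta^{i+2})$. The nonempty run that removes $\delta$ must be matched by the same transitions. This gives $(r,\alpha\beta^i\gamma)\sim(r,\alpha\beta^{i+1})$, contradicting (F4′). So replacing $y,\beta,\gamma,\delta,t$ by $y^2,\beta^2,\gamma\delta,\delta^2,t^2$ yields a fork.

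We may therefore search for (F4′) instead of (F4). Remove the relations from the graphs, and add a component that guesses the run in (F4′). It chooses $\beta$ or $\gamma$, waits for a cell with $g_1\ne g_2$, and then follows the run backwards, one state per cell, ending in $r$. The graphs now have polynomial size.

*Lower bound.* We reduce from pushdown reachability games, which are EXPTIME-hard [15], using Defender's forcing [10]. We may assume that the target is a control state $f$ without moves, and that every state of the safety player has exactly two moves, both internal.

Make two copies $s,\bar s$ of every state. Give each move of the reachability player its own action, available in both copies. Give $f$, but not $\bar f$, an internal loop. For a state $s$ of the safety player with successors $s_1,s_2$, add new states $n_0,n_1,n_2$ and internal moves
$$s\xrightarrow{a}n_0,n_1,n_2,\qquad\bar s\xrightarrow{a}n_1,n_2,\qquad n_i\xrightarrow{a_i}\bar s_i,\qquad n_k\xrightarrow{a_i}s_i\quad(i\in\{1,2\},\ k\ne i).$$

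Then $(s,u)\not\sim(\bar s,u)$ iff the reachability player wins from $(s,u)$. If she wins, non-bisimilarity follows by induction on the number of moves she needs. For the converse, take the identity, the pairs $((s,u),(\bar s,u))$ where she loses from $(s,u)$, and the pairs $((n_0,u),(n_i,u))$ where she loses from $(s_i,u)$. Together they form a bisimulation.

Now build a plant in which all actions are observable. It pushes any number of bits with one action. It then pops them with another action, remembering the last bit popped. After each pop, it may push a symbol that is never popped and start the game above that symbol. It starts in the initial state $s_{\mathrm{in}}$ if the bit was $0$ and in $\bar s_{\mathrm{in}}$ if it was $1$, using the same action in both cases.

If these two starts are not bisimilar, the $2^n$ stacks of $n$ bits give pairwise non-bisimilar configurations, and the width is infinite. If they are bisimilar, each $K(w)$ has at most one class until the game starts. After that, the accessible part of the stack is determined by $w$, so the width is finite. ∎

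## 6 Conclusion

For plants with visible stack depth composed with finite-state contexts, $\mu$-calculus module checking is decidable exactly when the observations leave boundedly many behaviors possible. In that case the hidden stack can be compiled away. Since the compilation is effective, a single algorithm handles all plants of finite width, and no other plant can be added to this class.

For transparent plants, the same criterion governs CTL. For general plants, Theorem 4 shows that CTL\* is decidable on a strictly larger class. We leave open how to characterize that class, and whether membership in it is decidable.

## References

[1] R. Alur, S. Chaudhuri, P. Madhusudan. Languages of nested trees. CAV 2006.

[2] R. Alur, T. A. Henzinger. A really temporal logic. *J. ACM* 41(1), 1994.

[3] R. Alur, P. Madhusudan. Visibly pushdown languages. STOC 2004.

[4] B. Aminof, A. Legay, A. Murano, O. Serre, M. Y. Vardi. Pushdown module checking with imperfect information. *Information and Computation* 223, 2013.

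[5] L. Bozzelli. New results on pushdown module checking with imperfect information. GandALF 2011. arXiv:1106.1239.

[6] L. Bozzelli, A. Murano, A. Peron. Pushdown module checking. *Formal Methods in System Design* 36(1), 2010.

[7] L. Bozzelli, A. Murano, A. Peron. Module checking of pushdown multi-agent systems. arXiv:2003.04728.

[8] B. Finkbeiner, S. Schewe. Uniform distributed synthesis. LICS 2005.

[9] M. Hennessy, R. Milner. Algebraic laws for nondeterminism and concurrency. *J. ACM* 32(1), 1985.

[10] P. Jančar, J. Srba. Undecidability of bisimilarity by Defender's forcing. *J. ACM* 55(1), 2008.

[11] O. Kupferman, M. Y. Vardi. Module checking revisited. CAV 1997.

[12] O. Kupferman, M. Y. Vardi, P. Wolper. Module checking. *Information and Computation* 164(2), 2001.

[13] B. Maubert, A. Murano, O. Serre. Reasoning about strategies on collapsible pushdown arenas with imperfect information. arXiv:2007.15458.

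[14] J. Srba. Beyond language equivalence on visibly pushdown automata. *Logical Methods in Computer Science* 5(1), 2009. arXiv:0901.2068.

[15] I. Walukiewicz. Pushdown processes: games and model-checking. *Information and Computation* 164(2), 2001.

[16] A. Weber, H. Seidl. On the degree of ambiguity of finite automata. *Theoretical Computer Science* 88(2), 1991.
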